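\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\thetaa}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\bar{I}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sL}{\mathcal{L}}

\title{LRIL: Optimal Mistake Bounds for Ranking\\ Using Interval Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a deterministic, polynomial time online algorithm, LRIL, for predicting one of $K$ ordered ranks from interval labels. Suppose that the examples have norm at most $R$ and that some ranking classifier has margin $\gamma$. Earlier loss bounds for this problem are at least of order $KR^2/\gamma^2$ and can reach $K^2R^2/\gamma^2$. We prove that the total absolute loss of LRIL is $O(\kappa R^2/\gamma^2)$, where $\kappa$ is the largest number of thresholds of that classifier in a window of length $2\gamma$. When every rank occurs as an exact label, $\kappa=1$ and the bound does not depend on $K$. Tuned for the number of mistakes, LRIL makes $O(R^2/\gamma^2+(R/\gamma)\ln K)$ of them, whatever the thresholds are. It needs neither $\gamma$ nor $\kappa$. We extend both bounds to data that are not separable, and we prove matching lower bounds for all online algorithms. We also prove that the factor $K$ cannot be removed for the perceptron ranker PRIL.
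\end{abstract}

\section{Introduction}
In ranking, or ordinal classification, the labels lie on an ordered scale. Credit grades and stages of a disease are typical examples. A prediction that misses by one step is better than one that misses by five, so a learner is judged by the total size of its errors as well as by their number.

The standard model for $K$ ranks compares a linear score $\ww.\xx$ with $K-1$ ordered thresholds. \citet{Shashua} and \citet{Chu} fit this model by large margin methods. Its online study began with PRank \citep{Crammer}, an extension of the Perceptron. For two classes, the Perceptron makes at most $R^2/\gamma^2$ mistakes on data of radius $R$ and margin $\gamma$ \citep{Novikoff}. It is natural to ask how much more $K$ ranks must cost.

Often an annotator can only supply a range that contains the rank. \citet{Antoniuk} treated such interval labels in the batch setting, and \citet{Manwani} gave the online algorithm PRIL. Let $c$ be the least width of a label interval, and let $(\ww^*,\thetaa^*)$ with $\|\ww^*\|=1$ have margin $\gamma$. In this normalization, Theorem~1 of \citet{Manwani} bounds the total absolute loss of PRIL by
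\begin{equation}\label{eq:old}
(K-c-1)(R^2+1)\,\frac{1+\|\thetaa^*\|^2}{\gamma^2}.
\end{equation}
The number of ranks enters twice, since $\|\thetaa^*\|^2$ is typically of order $K$. The passive-aggressive ranker of \citet{Chandra} has a bound of the same order. For exact labels, CuSum Rank \citep{Milidiu} learns a separate direction for every threshold, and its bound becomes $(R^2+1)(K-1+\|\thetaa^*\|^2)/\gamma^2$. These are the best margin bounds we know of for this problem. \citet{DFORD} prove surrogate regret bounds, polynomial in $K$, under directional feedback. \citet{Chaudhuri} obtain an optimal margin bound for sorting lists of documents, a problem with no thresholds to learn.

In this paper we determine the optimal bound up to a constant factor, and we attain it with an algorithm called {\bf LRIL} (level set ranking using interval labels). Table~\ref{tab} gives the comparison. Instead of treating the thresholds as extra coordinates, LRIL runs a small experts algorithm at every level of the score and integrates the resulting potentials over the levels. The integral turns out to be convex in $\ww$, and the thresholds it induces are Lipschitz in $\ww$. As a consequence, the cost of learning the direction and the cost of learning the thresholds add rather than multiply.

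\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Labels & Absolute loss & Mistakes\\
\midrule
PRank & exact & $K^2/\gamma^2$ & $K^2/\gamma^2$\\
PRIL, passive-aggressive & interval & $K^2/\gamma^2$ & $K^2/\gamma^2$\\
CuSum Rank & exact & $K/\gamma^2$ & $K/\gamma^2$\\
LRIL (Theorem~\ref{thm:main}) & interval & $\kappa/\gamma^2$ & $1/\gamma^2+(\ln K)/\gamma$\\
Lower bound (Theorem~\ref{thm:lower}) & interval & $\kappa/\gamma^2$ & $1/\gamma^2+(\ln K)/\gamma$\\
\bottomrule
\end{tabular}
\caption{Orders of the bounds for $R=1$ and $\|\ww^*\|=1$. Always $\kappa\le K-1$, and $\kappa=1$ when consecutive thresholds are at least $2\gamma$ apart.}
\label{tab}
\end{table}

Several ingredients are classical. The experts use the Prod update of \citet{CesaBianchi}, and at a single level they perform a noisy binary search in the manner of \citet{Horstein}. Convexity comes from the extension of submodular functions of \citet{Lovasz}, together with the fact that marginals of log-supermodular functions are log-supermodular \citep{Karlin}. We prove the special cases that we need. The direction is chosen by following the regularized leader \citep{Shalev}. Refitting a monotone map to the current direction is the idea of the batch algorithm Isotron \citep{Kalai}.

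Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:alg} describes LRIL, and Section~\ref{sec:analysis} proves its bounds in the ideal and the general case. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Ordinal Classification with Interval Labels and a Margin}
\label{sec:setting}
Let $K\ge2$ and write $[n]=\{1,\ldots,n\}$. A vector $\ww\in\R^d$ and thresholds $\theta_1\le\ldots\le\theta_{K-1}$ define the classifier
\[
h(\xx)=1+\sum_{i=1}^{K-1}\I_{\{\ww.\xx\ge\theta_i\}}.
\]
At trial $t$ the learner sees $\xx^t$ with $\|\xx^t\|\le R$, predicts $\hat y^t\in[K]$, and receives an interval $[y_l^t,y_r^t]$ of ranks. Its loss is the distance to that interval,
\[
\ell_t=\max(0,\;y_l^t-\hat y^t,\;\hat y^t-y_r^t).
\]
For a classifier of the above form, this is the interval insensitive loss $L_I^{MAE}$ bounded in eq.~(\ref{eq:old}). We study $\min(\ell_t,m)$ for any $m\in[K-1]$. The choice $m=K-1$ gives the absolute loss, and $m=1$ counts mistakes.

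Following \citet{Manwani}, let $\bI^t=\{i\in[K-1]:i<y_l^t\text{ or }i\ge y_r^t\}$. Put $z_i^t=+1$ for $i<y_l^t$ and $z_i^t=-1$ for $i\ge y_r^t$. We compare the learner with the classifiers in
\[
\Omega=\{(\ww^*,\thetaa^*):\ \|\ww^*\|\le1,\ -2R\le\theta_1^*\le\ldots\le\theta_{K-1}^*\le2R\}.
\]
The margins of such a classifier are
\[
\mu_i^t=z_i^t(\ww^*.\xx^t-\theta_i^*),\qquad i\in\bI^t.
\]
Throughout, $0<\gamma\le R$ and $\rho=R/\gamma$. For $\kappa\in[K-1]$, we say that $\thetaa^*$ has {\em crowding} at most $\kappa$ if every interval $[a,a+2\gamma)$ contains at most $\kappa$ thresholds, counted with multiplicity. Equivalently, $\theta^*_{i+\kappa}\ge\theta_i^*+2\gamma$ whenever $i+\kappa\le K-1$. A sequence is {\em $(\gamma,\kappa)$-separable} if some member of $\Omega$ with crowding at most $\kappa$ has $\mu_i^t\ge\gamma$ for all $t$ and all $i\in\bI^t$.

This adds no assumption to those behind eq.~(\ref{eq:old}). Given any classifier with $\|\ww^*\|\le1$ and margin at least $\gamma$, we may sort its thresholds and clip them to $[-2R,2R]$. Both operations keep all margins at least $\gamma$, so the sequence is $(\gamma,K-1)$-separable. Moreover, an exact label $y$ with $1<y<K$ forces $\theta_y^*-\theta_{y-1}^*\ge2\gamma$. So we may take $\kappa=1$ if all these ranks occur as exact labels. Finally, covering $[-2R,2R]$ by windows of length $2\gamma$ gives
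\begin{equation}\label{eq:pack}
K-1\le\kappa(\lfloor2\rho\rfloor+1)\le3\kappa\rho .
\end{equation}

Our bounds are expressed through
\[
\kappa_m=\min(\kappa,m),\qquad H_m=(2m-1)\ln\Big(1+\frac{K-1}{2m-1}\Big).
\]
We have $H_1=\ln K$. Since $\ln(1+x)\le x$, and $\ln(1+x)\ge x\ln2$ on $[0,1]$,
\begin{equation}\label{eq:H}
m\ln2\le H_m\le\min\Big\{K-1,\ 2m\ln\Big(1+\frac{K-1}{m}\Big)\Big\}.
\end{equation}

\section{Level Set Ranking using Interval Labels}
\label{sec:alg}
LRIL takes $K$, $R$ and $m$ as input. It splits the threshold indices $[K-1]$ into their residue classes modulo $2m-1$. We call these classes {\em groups} and denote them by $\sG_1,\ldots,\sG_{2m-1}$. Some may be empty. For $m=1$ there is one group, and for $m=K-1$ every index is alone in its group.

The algorithm keeps a list of {\em records} $r=(\xx_r,i_r,z_r)$. A record says that the score of $\xx_r$ should lie above threshold $i_r$ if $z_r=+1$, and below it if $z_r=-1$. Repeated records are distinct items of the list. Let $\sL_g$ consist of the records with $i_r\in\sG_g$.

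Fix a direction $\ww$ with $\|\ww\|\le1$ and a level $u\in\R$. The corresponding level set of records is
\[
S_g(u,\ww)=\{r\in\sL_g:\ u<\ww.\xx_r\}.
\]
The experts of group $g$ are the elements of $V_g=\sG_g\cup\{K\}$. Expert $v$ asserts that the thresholds of the group lying above $u$ are exactly those with index at least $v$. For $S\subseteq\sL_g$ define
\begin{equation}\label{eq:W}
W_g(S,v)=\frac1{|V_g|}\prod_{r\in\sL_g}\Big(1+\frac{z_r}{2}\big(\I_{\{r\in S\}}-\I_{\{v\le i_r\}}\big)\Big),
\qquad Z_g(S)=\sum_{v\in V_g}W_g(S,v).
\end{equation}
Let $P_{g,S}$ be the distribution on $V_g$ proportional to $W_g(S,\cdot)$. Integrating over the levels gives a potential $G$ and {\em raw thresholds} $a_i$:
\begin{align}
G(\ww)&=-2\sum_g\int_{-2R}^{2R}\ln Z_g(S_g(u,\ww))\,du,\label{eq:G}\\
a_i(\ww)&=-2R+\int_{-2R}^{2R}P_{g,S_g(u,\ww)}(v\le i)\,du,\qquad i\in\sG_g.\label{eq:a}
\end{align}
We set $a_i=-\infty$ for $i\le0$ and $a_i=+\infty$ for $i\ge K$. Raw thresholds from different groups need not be ordered. LRIL therefore predicts with their running median over the windows
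\[
N(y)=\{y-m+1,\ldots,y+m-1\}.
\]
In Algorithm~\ref{alg}, $G_t$ and $a_i^t$ denote the functions (\ref{eq:G}) and (\ref{eq:a}) for the list held at the start of trial $t$.

\begin{algorithm}[h]
\caption{{\bf L}evel set {\bf R}anking using {\bf I}nterval {\bf L}abels (LRIL)}
\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $K$, $R$ and $m\in[K-1]$
\STATE {\bf Initialize:} an empty list of records, and $Q_0=0$
\FOR{$t\leftarrow1$ to $T$}
\STATE Let $\lambda_t=2R\sqrt{m^2+Q_{t-1}}$ and $\Phi_t(\ww)=\frac{\lambda_t}{2}\|\ww\|^2+G_t(\ww)$
\STATE Find $\ww^t$ in the unit ball with $\|\ww^t-\bar\ww^t\|\le R/(2\lambda_t)$, where $\bar\ww^t$ minimizes $\Phi_t$ on that ball
\STATE Let $\theta_y^t$ be the median of $(a_i^t(\ww^t))_{i\in N(y)}$, for $y\in[K-1]$
\STATE Get $\xx^t$ and predict $\hat y^t=1+\sum_y\I_{\{\ww^t.\xx^t\ge\theta_y^t\}}$
\STATE Get $[y_l^t,y_r^t]$ and set $k_t=\min(\ell_t,m)$, $\sM^t=\emptyset$
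\IF{$\hat y^t<y_l^t$}
\STATE Let $\sM^t$ be the first $k_t$ indices $i\in N(\hat y^t)$ with $i<y_l^t$ and $a_i^t(\ww^t)>\ww^t.\xx^t$
\ELSIF{$\hat y^t>y_r^t$}
\STATE Let $\sM^t$ be the first $k_t$ indices $i\in N(\hat y^t-1)$ with $i\ge y_r^t$ and $a_i^t(\ww^t)\le\ww^t.\xx^t$
\ENDIF
\STATE Append the records $(\xx^t,i,z_i^t)$, $i\in\sM^t$, and set $Q_t=Q_{t-1}+k_t^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Nothing has to be recomputed after a correct prediction. For $m=1$, the algorithm only needs to be told whether its prediction was too low, too high or acceptable.

\subsection{Computation and Kernel LRIL}
We count arithmetic operations, square roots and logarithms at unit cost. Suppose that the list has $M\ge1$ records. The integrands in eqs.~(\ref{eq:G}) and (\ref{eq:a}) change only at the $M$ scores $\ww.\xx_r$. So the integrals are finite sums, which one sorted sweep evaluates in $O(M(d+K+\log M))$ operations. By Lemma~\ref{lem:convex} below, $\Phi_t$ is $\lambda_t$-strongly convex, and the same sweep gives a subgradient of norm at most $B=4R(M+m)$.

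We find $\ww^t$ by projected subgradient descent from $\mathbf 0$, with step $1/(\lambda_tj)$ at iteration $j$ \citep[cf.][]{Rakhlin}. By strong convexity, the squared distance $E_j$ from iterate $j$ to $\bar\ww^t$ satisfies
\[
E_{j+1}\le(1-2/j)E_j+B^2/(\lambda_tj)^2 .
\]
Induction gives $E_{j+1}\le B^2/(\lambda_t^2j)$, so $64(M+m)^2$ iterations suffice. Since $M=\sum_{s<t}k_s$ is the loss suffered so far, the time per trial and the memory are bounded independently of $T$ on separable data.

Every iterate is a linear combination of the stored examples, which are used only through inner products. Hence LRIL can be run with any kernel, and the bounds below hold in its feature space.

\subsection{Analysis}
\label{sec:analysis}
We first check that the algorithm is well defined and always holds a valid ranking classifier.

\begin{lemma}[Order Preservation]\label{lem:order}
At every trial, $-2R\le\theta_1^t\le\ldots\le\theta_{K-1}^t\le2R$, and the set $\sM^t$ exists. Its elements belong to $\bI^t$, lie in distinct groups, and satisfy $z_i^t(\ww^t.\xx^t-a_i^t(\ww^t))\le0$.
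\end{lemma}
\begin{proof}
Drop the index $t$, and write $a_i=a_i^t(\ww^t)$ and $p=\ww^t.\xx^t$. By eq.~(\ref{eq:a}) and our convention, $a_i\le a_{i+2m-1}$ for every integer $i$. Moving from $N(y)$ to $N(y+1)$ replaces $a_{y-m+1}$ by $a_{y+m}$, so the median cannot decrease. For $y\in[K-1]$, the window holds at most $m-1$ infinite values of each sign. Hence its median lies in $[-2R,2R]$. For $\sM$ there are two cases.
\begin{enumerate}
\item $\hat y<y_l$: Here $p<\theta_{\hat y}$, so at least $m$ indices $i\in N(\hat y)$ have $a_i>p$. Exactly $m-k$ indices of $N(\hat y)$ are at least $y_l=\hat y+\ell$. This leaves at least $k$ indices $i<y_l$ with $a_i>p$. They are positive because $a_i>-\infty$.
\item $\hat y>y_r$: Here $p\ge\theta_{\hat y-1}$, so at least $m$ indices $i\in N(\hat y-1)$ have $a_i\le p$. Exactly $m-k$ indices of $N(\hat y-1)$ are below $y_r=\hat y-\ell$. This leaves at least $k$ indices $i\ge y_r$ with $a_i\le p$. They are below $K$ because $a_i<+\infty$.
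\end{enumerate}
A window consists of $2m-1$ consecutive integers, so it meets each group at most once.
\end{proof}

The next lemma gives the two properties on which the method rests. The Lipschitz constant in part (b) depends neither on $K$ nor on the number of records.

\begin{lemma}[Convexity and Stability]\label{lem:convex}
For every list of records, the following hold on the unit ball.
\begin{enumerate}
\item[(a)] $G$ is convex. At each point it has a subgradient $2\sum_r\alpha_r\xx_r$ with $|\alpha_r|\le\ln2$.
\item[(b)] $|a_i(\ww)-a_i(\ww')|\le R\|\ww-\ww'\|$ for all $i\in[K-1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a group, drop $g$, and let $\E_S$ denote expectation under $P_S$. For $r\notin S$, eq.~(\ref{eq:W}) gives
\[
W(S\cup\{r\},v)=W(S,v)\,\phi_r(v),\qquad
\phi_r(v)=\Big(1+\frac{z_r}2\Big)\Big(\frac43\Big)^{\I_{\{v\le i_r\}}}.
\]
For either sign of $z_r$, the function $\phi_r$ is nonincreasing and takes values in $[1/2,2]$. Let $S\subseteq S'$, let $\phi=\prod_{r\in S'\setminus S}\phi_r$, and let $f$ be nonincreasing on $V$. For independent $v,v'\sim P_S$ we have $(f(v)-f(v'))(\phi(v)-\phi(v'))\ge0$. Taking expectations gives $\E_S[f\phi]\ge\E_S[f]\,\E_S[\phi]$, and therefore
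\begin{equation}\label{eq:mono}
\E_{S'}[f]=\frac{\E_S[f\phi]}{\E_S[\phi]}\ge\E_S[f].
\end{equation}

(a) Put $F(S)=-\ln Z(S)$. For $r\notin S$,
\[
F(S\cup\{r\})-F(S)=-\ln\E_S[\phi_r]\in[-\ln2,\ln2].
\]
By eq.~(\ref{eq:mono}), this increment can only decrease when $S$ grows. That is, $F$ is submodular. Given an ordering $r_1,r_2,\ldots$ of the records, let $\alpha_{r_j}=F(\{r_1,\ldots,r_j\})-F(\{r_1,\ldots,r_{j-1}\})$. Adding the elements of a set $S$ in this order shows that
\[
F(S)\ge F(\emptyset)+\sum_{r\in S}\alpha_r,
\]
with equality if $S$ is an initial segment. Since $|\ww.\xx_r|\le R$, integration gives
\[
\int_{-2R}^{2R}F(S(u,\ww))\,du\ge4R\,F(\emptyset)+\sum_r\alpha_r(\ww.\xx_r+2R).
\]
Equality holds when the records are ordered by decreasing score, because every $S(u,\ww)$ is then an initial segment. So the left side is a maximum of affine functions of $\ww$. Multiplying by $2$ and summing over the groups proves (a).

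(b) Let $\delta=R\|\ww-\ww'\|$ and $\pi(u,\ww)=P_{S(u,\ww)}(v\le i)\in[0,1]$. No score changes by more than $\delta$, so $S(u+\delta,\ww')\subseteq S(u,\ww)$. Eq.~(\ref{eq:mono}) with $f(v)=\I_{\{v\le i\}}$ gives $\pi(u,\ww)\ge\pi(u+\delta,\ww')$. Hence
\[
\int_{-2R}^{2R}\pi(u,\ww)\,du\ge\int_{-2R+\delta}^{2R+\delta}\pi(u,\ww')\,du\ge\int_{-2R}^{2R}\pi(u,\ww')\,du-\delta .
\]
Exchanging $\ww$ and $\ww'$ completes the proof.
\end{proof}

We now show that no classifier can have a large total margin on the records that LRIL collects. Margins are measured by $\psi(\mu)=\min(\mu,2\mu)$, a leaky function of the kind used for learning noisy halfspaces \citep[e.g.,][]{Diakonikolas}.

\begin{lemma}[Total Margin]\label{lem:master}
For every input sequence and every $(\ww^*,\thetaa^*)\in\Omega$,
\[
\sum_{t=1}^T\sum_{i\in\sM^t}\psi(\mu_i^t)\le5R\sqrt{Q_T}+12RH_m .
\]
\end{lemma}
\begin{proof}
Let $\Phi_t^*$ be the minimum of $\Phi_t$ on the unit ball. Since $G_1=0$, we have $\Phi_1^*=0$. We bound $\Phi_{T+1}^*$ from both sides.

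{\em Lower bound.} Fix $\ww$ in the unit ball. Appending a record $(\xx,i,z)$ with $i\in\sG_g$ multiplies $Z_g(S_g(u,\ww))$ by
\[
1+\frac z2\Big(\I_{\{u<\ww.\xx\}}-P_{g,S_g(u,\ww)}(v\le i)\Big),
\]
where $P$ refers to the list before the addition. We use $-2\ln(1+s/2)\ge-s$ and integrate over $u$. By eq.~(\ref{eq:a}), the change in $G(\ww)$ is at least $-z(\ww.\xx-a_i(\ww))$. The records of trial $t$ go to distinct groups, so
\[
G_{t+1}(\ww)-G_t(\ww)\ge-\sum_{i\in\sM^t}z_i^t(\ww.\xx^t-a_i^t(\ww))\ge-2Rk_t\|\ww-\ww^t\|.
\]
The last step holds because each summand is nonpositive at $\ww^t$ by Lemma~\ref{lem:order}, and is $2R$-Lipschitz by Lemma~\ref{lem:convex}(b).

Let $\delta=\|\ww-\bar\ww^t\|$. By Lemma~\ref{lem:convex}(a), $\Phi_t(\ww)\ge\Phi_t^*+\lambda_t\delta^2/2$. Using $\lambda_{t+1}\ge\lambda_t$ and $k_t\le k_t^2$, we get
\[
\Phi_{t+1}(\ww)\ge\Phi_t^*+\frac{\lambda_t}2\delta^2-2Rk_t\Big(\delta+\frac R{2\lambda_t}\Big)\ge\Phi_t^*-\frac{3R^2k_t^2}{\lambda_t}.
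\]
Since $k_t\le m$, we have $\lambda_t\ge2R\sqrt{Q_t}$. Also $k_t^2\le2\sqrt{Q_t}(\sqrt{Q_t}-\sqrt{Q_{t-1}})$. Minimizing over $\ww$ and summing over $t$ gives
\begin{equation}\label{eq:lb}
\Phi_{T+1}^*\ge-3R\sqrt{Q_T}.
\end{equation}

{\em Upper bound.} For group $g$ and level $u$, let $v$ be the smallest $i\in\sG_g$ with $u<\theta_i^*$, or $v=K$ if there is none. The thresholds $\thetaa^*$ are ordered, so $\I_{\{v\le i\}}=\I_{\{u<\theta_i^*\}}$ for all $i\in\sG_g$. We bound $Z_g(S_g(u,\ww^*))$ from below by the weight of this one expert. The record $(\xx^t,i,z_i^t)$ contributes to that weight the factor
\[
1+\frac{z_i^t}2\big(\I_{\{u<\ww^*.\xx^t\}}-\I_{\{u<\theta_i^*\}}\big).
\]
This factor is $1$ except on a subinterval of $[-2R,2R]$ of length $|\mu_i^t|$. There it equals $3/2$ if $\mu_i^t>0$, and $1/2$ if $\mu_i^t<0$. Since $2\ln(3/2)\ge4/5$ and $2\ln2\le8/5$, twice the integral of its logarithm is at least $\frac45\psi(\mu_i^t)$. By concavity of the logarithm, $\sum_g\ln|V_g|\le H_m$. Therefore
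\begin{equation}\label{eq:ub}
\Phi_{T+1}^*\le\Phi_{T+1}(\ww^*)\le R\big(m+\sqrt{Q_T}\big)+8RH_m-\frac45\sum_{t=1}^T\sum_{i\in\sM^t}\psi(\mu_i^t).
\end{equation}
By eq.~(\ref{eq:H}), $m\le\frac32H_m$. Comparing eqs.~(\ref{eq:lb}) and (\ref{eq:ub}) gives the claim.
\end{proof}

Our main result follows. We use the elementary fact that $x\le A\sqrt x+C$ implies $x\le A^2+2C$.

\begin{theorem}\label{thm:main}
Let $(\xx^1,y_l^1,y_r^1),\ldots,(\xx^T,y_l^T,y_r^T)$ be a $(\gamma,\kappa)$-separable sequence with $\|\xx^t\|\le R$. For every $m\in[K-1]$, LRIL satisfies
\[
\sum_{t=1}^T\min(\ell_t,m)\le25\,\kappa_m\frac{R^2}{\gamma^2}+24\,H_m\frac R\gamma .
\]
In particular:
\begin{enumerate}
\item[(a)] with $m=K-1$, the total absolute loss is at most $97\,\kappa R^2/\gamma^2$;
\item[(b)] with $m=1$, the number of mistakes is at most $25R^2/\gamma^2+24(R/\gamma)\ln K$, and the total absolute loss is at most $\kappa$ times this bound.
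\end{enumerate}
\end{theorem}
\begin{proof}
Take a classifier that witnesses separability. Put $\Sigma_t=\sum_{i\in\sM^t}\mu_i^t/\gamma$ and $\Sigma=\sum_t\Sigma_t$. The elements of $\sM^t$ are all of the form $y_l^t-1-j$, or all of the form $y_r^t+j$, with distinct integers $j\ge0$. The margin is at least $\gamma$ at $j=0$, and it grows by at least $2\gamma$ whenever $j$ grows by $\kappa$. Thus
\begin{equation}\label{eq:grow}
\mu_i^t\ge\gamma\,(1+2\lfloor j/\kappa\rfloor).
\end{equation}
Writing $k_t=a\kappa+b$ with integers $a\ge0$ and $0\le b<\kappa$, we obtain
\[
\Sigma_t\ge\sum_{j=0}^{k_t-1}(1+2\lfloor j/\kappa\rfloor)=\kappa a^2+2ab+b\ge\max(k_t,\;k_t^2/\kappa).
\]
Since also $k_t^2\le mk_t$, it follows that $\sum_tk_t\le\Sigma$ and $Q_T\le\kappa_m\Sigma$. Lemma~\ref{lem:master} now gives $\Sigma\le5\rho\sqrt{\kappa_m\Sigma}+12\rho H_m$. Hence
\[
\sum_{t=1}^T\min(\ell_t,m)=\sum_{t=1}^Tk_t\le\Sigma\le25\kappa_m\rho^2+24\rho H_m .
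\]
For (a), eqs.~(\ref{eq:pack}) and (\ref{eq:H}) give $H_m\le3\kappa\rho$. For (b), recall that $H_1=\ln K$. When $m=1$, the single element of $\sM^t$ on a mistake has $j=\ell_t-1$. So eq.~(\ref{eq:grow}) gives $\ell_t\le\kappa\Sigma_t$.
\end{proof}

If $\ln K\le R/\gamma$, part (b) gives $O(R^2/\gamma^2)$ mistakes and absolute loss $O(\kappa R^2/\gamma^2)$ in the same run. For exact labels, which is the setting of PRank, the term $\ln K$ can be removed for all $K$.

\begin{corollary}\label{cor:exact}
Given $\gamma$, there is a polynomial time algorithm that makes at most $61R^2/\gamma^2$ mistakes on every $(\gamma,K-1)$-separable sequence with exact labels.
\end{corollary}
\begin{proof}
Examples with different labels have scores $\ww^*.\xx$ at least $2\gamma$ apart. So at most $s=\lfloor\rho\rfloor+1\le2\rho$ labels occur. If $K\le2^s$, we run LRIL with $m=1$ directly.

Otherwise we run it with $m=1$ on $2^s$ ranks and pass it coded labels. When a label first appears, its code is the midpoint of the codes of its two neighbors among the labels already seen. A missing neighbor has code $0$ on the left and $2^s$ on the right. After $j$ labels, all codes are distinct multiples of $2^{s-j}$, so they are always integers.

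The coded sequence has margin $\gamma$. To see this, give index $i$ the threshold $-2R$ if no code is at most $i$, and $2R$ if no code exceeds $i$. Otherwise give it $\theta_y^*$, where $y$ is the largest label with code at most $i$.

We output the label whose code LRIL predicts, or any label if that code is unassigned. Each mistake is then a mistake of LRIL or the first appearance of a label. In both cases the total is at most $25\rho^2+24\rho s\ln2+s\le61\rho^2$.
\end{proof}

Lemma~\ref{lem:master} does not assume separability, so the same algorithm also handles the general case.

\begin{theorem}\label{thm:general}
Consider any sequence with $\|\xx^t\|\le R$, any $\gamma\in(0,R]$, and any $(\ww^*,\thetaa^*)\in\Omega$ with crowding at most $\kappa$. Let $d_i^t=\max(0,\gamma-\mu_i^t)$ and, for $p=1,2$,
\[
D_p=\sum_{t=1}^T\ \max_{A\subseteq\bI^t,\,|A|\le m}\ \sum_{i\in A}(d_i^t)^p .
\]
Then LRIL satisfies
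\[
\sum_{t=1}^T\min(\ell_t,m)\le100\,\kappa_m\frac{R^2}{\gamma^2}+24\,H_m\frac R\gamma+\min\Big\{\frac{6D_1}{\gamma},\ \frac{18D_2}{\gamma^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $\Sigma_t=\sum_{i\in\sM^t}(1+|\mu_i^t-\gamma|/\gamma)$ and $\Sigma=\sum_t\Sigma_t$. All $i\in\sM^t$ have the same sign $z_i^t$. For an integer $j\ge0$, the condition $|\mu_i^t-\gamma|<j\gamma$ therefore confines $\theta_i^*$ to one open interval of length $2j\gamma$. It holds for at most $j\kappa$ indices. So the $s$th smallest term of $\Sigma_t$ is at least $\lceil s/\kappa\rceil$, and $\Sigma_t\ge\max(k_t,k_t^2/(2\kappa))$. Hence $\sum_tk_t\le\Sigma$ and $Q_T\le2\kappa_m\Sigma$.

Next, $\psi(\mu)\ge\gamma+|\mu-\gamma|-3\max(0,\gamma-\mu)$. Indeed, the right side equals $\mu$ if $\mu\ge\gamma$, and $2\mu-\gamma$ otherwise. With $\Delta=\sum_t\sum_{i\in\sM^t}d_i^t$, Lemma~\ref{lem:master} gives
\[
\Sigma\le5\rho\sqrt{2\kappa_m\Sigma}+12\rho H_m+3\Delta/\gamma .
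\]
Using $\Delta\le D_1$, we get $\Sigma\le50\kappa_m\rho^2+24\rho H_m+6D_1/\gamma$. By the Cauchy--Schwarz inequality we also have $\Delta\le\sqrt{D_2\Sigma}$, and then
\[
\Sigma\le\big(5\rho\sqrt{2\kappa_m}+3\sqrt{D_2}/\gamma\big)^2+24\rho H_m\le100\kappa_m\rho^2+18D_2/\gamma^2+24\rho H_m .\qedhere
\]
\end{proof}

In Theorem~2 of \citet{Manwani}, the term $D_2/\gamma^2$ is multiplied by $K-c-1$. Here it is multiplied by a constant.

\section{Lower Bounds}
\label{sec:lower}
We now show that Theorem~\ref{thm:main} is optimal for every $m$. The proof adapts two standard adversaries, one with orthogonal examples and one that forces a binary search \citep[cf.][]{Littlestone}.

\begin{theorem}\label{thm:lower}
Let $m,\kappa\in[K-1]$ and $d\ge\lfloor\rho^2\rfloor$. Suppose that $K-1\le\kappa J$, where $J=\lfloor\rho/2\rfloor+1$. For every online algorithm, possibly randomized, there is a $(\gamma,\kappa)$-separable sequence with $\|\xx^t\|\le R$ on which
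\[
\E\sum_t\min(\ell_t,m)\ge\frac1{18}\Big(\kappa_m\frac{R^2}{\gamma^2}+H_m\frac R\gamma\Big).
\]
There is also such a sequence with exact labels on which the left side is at least $\kappa_mR^2/(4\gamma^2)$.
\end{theorem}

The condition on $K$ always holds for $\kappa=K-1$. In general it is within a factor $4$ of condition (\ref{eq:pack}), without which no $(\gamma,\kappa)$-separable sequence exists.

\begin{proof}
We construct two random sequences that do not depend on the algorithm. By averaging, it suffices to bound the expected loss on them. Suppose that, given the past and $\xx^t$, the label is equally likely to be either of two intervals at distance $k$ from each other. Then any prediction has $\E\min(\ell_t,m)\ge\min(k,m)/2$.

{\em Learning the direction.} For $t\le\lfloor\rho^2\rfloor$ let $\xx^t=R\ee_t$. Let $\ww^*=\rho^{-1}\sum_t\sigma_t\ee_t$, with independent uniform signs $\sigma_t$. Let $\theta_i^*=2\gamma\lfloor(i-1)/\kappa\rfloor$, which is at most $2\gamma(J-1)\le R$. The score of $\xx^t$ is $\sigma_t\gamma$, so its rank is $1$ or $\kappa+1$, with margin $\gamma$. We reveal this exact label. The expected loss is at least $\kappa_m\lfloor\rho^2\rfloor/2\ge X/4$, where $X=\kappa_m\rho^2$.

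{\em Learning the thresholds.} Split $[K-1]$ into consecutive blocks $B_1,\ldots,B_J$, possibly empty, whose sizes differ by at most one. Each size lies between $L=\lfloor(K-1)/J\rfloor$ and $\kappa$. Let
\[
n=\lfloor\log_2(1+L/m)\rfloor,\qquad b_j=1+\sum_{j'<j}|B_{j'}|,\qquad u_j=4\gamma(j-1)-R\in[-R,R].
\]
Draw each $v_j$ independently and uniformly from the $2^n$ candidates $b_j,b_j+m,\ldots,b_j+(2^n-1)m$. Let $\ww^*=\ee_1$. For $i\in B_j$, let $\theta_i^*=u_j-\gamma$ if $i<v_j$, and $\theta_i^*=u_j+\gamma$ otherwise. This classifier is in $\Omega$ and has crowding at most $\kappa$. Since $(2^n-1)m\le L$, it gives the point $u_j\ee_1$ the rank $v_j$, with margin $\gamma$.

Present each point $u_j\ee_1$ exactly $n$ times. Each time, let $a$ be the largest element in the lower half of the remaining candidates for $v_j$. Reveal whichever of $[1,a]$ and $[a+m,K]$ contains $v_j$. The expected loss is at least $Y/2$, where $Y=Jnm$.

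{\em Combining the two.} We have $J\le\rho<2J$. By the choice of $n$,
\[
(K-1)/J<L+1\le(2^{n+1}-1)m .
\]
If $n=0$, then $H_m\le K-1\le\kappa_mJ$, so $\rho H_m\le X$. If $n\ge1$, then $m\le L\le\kappa$, so $\kappa_m=m$. In that case eq.~(\ref{eq:H}) and $\ln(2J)\le J$ give
\[
\rho H_m\le2m\rho\ln(2^{n+1}J)\le2m\rho^2+(4\ln2)Jnm\le2X+3Y .
\]
In both cases $X+\rho H_m\le3X+3Y\le18\max(X/4,Y/2)$.
\end{proof}

Together with Corollary~\ref{cor:exact}, this determines the price of interval labels. In high dimension, the optimal number of mistakes is $\Theta(\rho^2)$ with exact labels and $\Theta(\rho^2+\rho\ln K)$ with intervals.

\subsubsection*{Dependence on the Interval Width}
The factor $K-c-1$ in eq.~(\ref{eq:old}) can be improved even when the crowding is unrestricted.

\begin{corollary}
Let $d\ge\lfloor\rho^2\rfloor$, and suppose that $y_r^t-y_l^t\ge c$ for all $t$, with $c$ known. The minimax absolute loss on $(\gamma,K-1)$-separable sequences is zero if $2c\ge K-1$. Otherwise it lies between $\frac14(K-2c-1)\rho^2$ and $97(K-2c-1)\rho^2$.
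\end{corollary}
\begin{proof}
Every label has $y_l^t\le K-c$ and $y_r^t\ge c+1$. If $2c\ge K-1$, it therefore contains the rank $\lfloor(K+1)/2\rfloor$. Otherwise it meets $\{c+1,\ldots,K-c\}$. We run LRIL on these $K-2c$ ranks, with the labels intersected with this range. This preserves both the margin and the loss, so Theorem~\ref{thm:main}(a) applies with $\kappa=K-2c-1$. For the lower bound, use the first construction above with all thresholds equal to $0$ and with the labels $[1,c+1]$ and $[K-c,K]$.
\end{proof}

\subsubsection*{A Lower Bound for PRIL}
Theorem~\ref{thm:main} could not have been obtained by a sharper analysis of PRIL. Recall that PRIL starts from zero. At trial $t$ it finds all $i\in\bI^t$ with $z_i^t(\ww.\xx^t-\theta_i)\le0$. For each of them it adds $z_i^t\xx^t$ to $\ww$ and subtracts $z_i^t$ from $\theta_i$. Its thresholds are integers and remain ordered \citep[Lemma~1]{Manwani}.

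\begin{theorem}\label{thm:pril}
Let $R=1$ and $\gamma\le1/(8K)$. There is a $(\gamma,1)$-separable sequence in $\R^2$ on which PRIL makes at least $(K-1)/(800\gamma^2)$ mistakes.
\end{theorem}
\begin{proof}
Let $s_j=\frac12+2\gamma(j-1)$ for $j\in[K]$. Take $\ww^*=(1,0)$ and $\theta_i^*=s_i+\gamma$. The points $(s_j,\pm\frac12)$ lie in the unit ball and have rank $j$, with margin $\gamma$.

First present $(0,-\xi)$ with the label $[1,K-1]$, where $\frac15<\xi<\frac14$. PRIL errs and sets $\ww=(0,\xi)$. Afterwards we use only the $2K$ points above. Every score that PRIL can give to one of them is $\pm\xi/2$ plus an integer combination of their inner products. By excluding countably many values of $\xi$, we ensure that no such score is an integer. So no score ties with a threshold.

As long as PRIL gives one of these points a wrong rank $\hat y$, present that point with whichever of $[1,\hat y-1]$ and $[\hat y+1,K]$ contains its true rank. Every trial is a mistake with exactly one violated constraint. It therefore increases $\|\ww\|^2+\|\thetaa\|^2$ by at most $\|\xx^t\|^2+1\le2$. If the process never stops, we are done. If it stops, then for all $i\in[K-1]$,
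\[
w_1s_i+|w_2|/2<\theta_i<w_1s_{i+1}-|w_2|/2 .
\]
Since $w_2\in\xi+\frac12\mathbb Z$, we get $2\gamma w_1>|w_2|>\frac15$. Hence $\theta_i>w_1/2>1/(20\gamma)$ for every $i$. The number of mistakes is at least $\|\thetaa\|^2/2>(K-1)/(800\gamma^2)$.
\end{proof}

On the same sequence, LRIL with $m=K-1$ has total absolute loss at most $97/\gamma^2$.

\section{Conclusions}
\label{sec:conc}
We have found, up to a constant factor, the optimal dimension free loss bound for online ranking from interval labels under a margin. It is $\kappa R^2/\gamma^2$ for the absolute loss and $R^2/\gamma^2+(R/\gamma)\ln K$ for the number of mistakes, and one formula covers all truncated losses in between. LRIL attains it with ordered thresholds, works with kernels, and tolerates margin violations.

The improvement has a computational price. LRIL stores its mistakes and solves a convex problem after each one, whereas an update of PRIL takes $O(d+K)$ time. We have not optimized the constants or evaluated the method experimentally. Whether the optimal bounds can be reached with updates as cheap as those of PRIL is left open.

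\end{document}
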